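\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vla}{\boldsymbol{\lambda}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{\bf A Direct Proof of a Corrected\\
Complex Brownian Motion Representation\\
for the O'Connell Process}
\author{Claude}
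\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the $N$-particle O'Connell process with length scale $a>0$ and the
entrance law from infinity, Katori expressed the mean of a softened
indicator of the first particle by an $N\times N$ determinant in
independent complex Brownian motions (CBMs).
We show that this formula is false as stated: a threshold is misprinted,
and the residues at the poles of the weight are missing.
We prove the corrected formula for all $N$, all positive times, all
thresholds and all real drifts with $a(\nu_j-\nu_k)\notin\Z$ for
$j\neq k$, a range which contains the original one.
Under the same conditions no residue term is needed, provided Euler's
integral for one Gamma factor of each weight is taken outside the
expectation.
The proof starts from the density of the entrance law and uses neither
Macdonald processes nor Fredholm determinants.
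The CBMs and the missing residues both come from one application of
Green's formula.

\vskip 0.5cm
\noindent{\bf Keywords}
O'Connell process $\cdot$ Complex Brownian motions $\cdot$
Whittaker functions $\cdot$ Cauchy--Pompeiu formula
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\subsection{Background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Expectations for $N$ noncolliding Brownian motions can be computed from
$N$ independent complex Brownian motions (CBMs), weighted by a
determinant of polynomials. This was shown by Katori and Tanemura
\cite{KT13}. The O'Connell process $(X^a_1(t),\dots,X^a_N(t))$
\cite{OCo12} deforms the noncolliding system by letting neighbours
overtake each other over distances of order $a>0$. Katori \cite{Kat12}
proposed a CBM representation for one observable of the deformed
process, and that representation is the subject of this paper.

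Only the law at a fixed time will be needed. Write $\Sigma\x$ for the
sum of the coordinates of a vector $\x$. For $\x\in\R^n$,
$\y\in\R^{n-1}$ and $\alpha\in\C$ put
\begin{equation}
Q_\alpha(\x,\y)=\exp\Big\{\alpha(\Sigma\x-\Sigma\y)
-\sum_{k=1}^{n-1}\big(e^{x_k-y_k}+e^{y_k-x_{k+1}}\big)\Big\}.
\label{eq:Q}
\end{equation}
The class-one Whittaker functions are given by Givental's integral
\cite{Giv97}, which in recursive form reads
\begin{equation}
\psi_{\vla}(\x)=\int_{\R^{n-1}}Q_{\lambda_n}(\x,\y)\,
\psi_{\vla'}(\y)\,d\y,
\qquad \vla\in\C^n,\quad \vla'=(\lambda_1,\dots,\lambda_{n-1}).
\label{eq:Giv}
\end{equation}
Here $\R^0$ is a point of mass one and $\psi_\emptyset=1$, so that
$\psi_\lambda(x)=e^{\lambda x}$ for $n=1$. The doubly exponential decay
of the integrand makes $\psi_{\vla}(\x)$ entire in $\vla$, and clearly
$|\psi_{\vla}(\x)|\le\psi_{\Re\vla}(\x)$.
The entrance law from infinity with drift $\vnu\in\R^N$ is the family of
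probability densities on $\R^N$
\begin{equation}
e^{-t|\vnu|^2/2}\,\psi_{a\vnu}(\x/a)
\int_{\R^N}
\frac{e^{-t|\bk|^2/2}\,\psi_{-ia\bk}(\x/a)}
{\prod_{j\ne\ell}\Gamma(ia(k_j-k_\ell))}\,
\frac{d\bk}{(2\pi)^N N!},\qquad t>0;
\label{eq:law}
\end{equation}
see \cite[Theorem 3.1]{OCo12} and \cite[Section 2.3]{Kat12}.
As in \cite{Kat12}, $\E^{a\nu,a}$ is the expectation under which the
configuration at time $t$ has the density (\ref{eq:law}).
(Our $\vnu$ is the vector $\widehat{\vnu}$ of \cite{Kat12}.)
The observable is $\Theta^a(X^a_1(t)-h)$, $h\in\R$, where
$\Theta^a(x)=\exp(-e^{-x/a})$.

Under $\bE^{\nu}$, let $Z_k=V_k+iW_k$, $1\le k\le N$, be CBMs with
$Z_k(0)=\nu_k$, the $2N$ real and imaginary parts being independent
standard Brownian motions. Put
\begin{equation}
\Phi_j(z)=\Gamma(1+a(z-\nu_j))
\prod_{\ell\ne j}\frac{\Gamma(a(\nu_\ell-\nu_j))}{\Gamma(a(\nu_\ell-z))},
\qquad 1\le j\le N.
\label{eq:Phi}
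\end{equation}
The main theorem of \cite{Kat12} (Theorem 1.2) asserts that, for
distinct $\nu_j$ with $|\nu_j|<1/(2a)$, the expectation
$\E^{a\nu,a}[\Theta^a(X^a_1(t)-h)]$ equals
\begin{equation}
\bE^{\nu}\Big[\det_{1\le j,k\le N}\big[\delta_{jk}
-\Phi_j(Z_k(1/t))\,\one_{(V_k(1/t)<ht)}\big]\Big].
\label{eq:printed}
\end{equation}
The argument there takes as input the Fredholm determinant formula of
Borodin and Corwin \cite{BC14}, which they obtained from Macdonald
processes in a limit $q\to1$. It transforms the kernel into one of rank
$N$ on the real line, and identifies the terms of the Fredholm series
with CBM expectations by decomposing permutations into cycles.
The shortest route to this input known to us combines O'Connell's
$N$-fold integral \cite[Corollary 4.2]{OCo12}, which rests on the
Bump--Stade identity \cite{Sta02}, with a theorem of Borodin, Corwin and
Remenik \cite[Theorem 2]{BCR13} that converts such integrals into
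Fredholm determinants. Along that route a Fredholm determinant is first
built and then taken apart. We shall do neither.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The assertion just quoted cannot be proved literally. It needs two
corrections.
\begin{description}
\item[\rm(i)]
The threshold $ht$ should be $h/t$. This is a misprint: in \cite{Kat12}
the variable $V_k(1/t)$ stands for $x/t$, where $x<h$.
\item[\rm(ii)]
The poles $\nu_j-n/a$, $n\ge1$, of $\Phi_j$ contribute. The last contour
shift in \cite[Section 3]{Kat12} moves the argument of $\Phi_j$ from a
vertical line to the right of these poles onto the line $\Re z=x'/t$.
Since $x'$ runs over $(-\infty,h)$, poles are crossed, and their
residues are left out.
\end{description}
The second point matters. For every $N$, $a$ and $\vnu$ allowed in
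\cite{Kat12} and every $t$ outside a discrete subset of $(0,\infty)$,
the assertion fails for all large $h$, whichever of the two thresholds
is used (Appendix \ref{sec:fail}).

Throughout the paper we assume
\begin{equation}
N\ge1,\quad a>0,\quad t>0,\quad h\in\R,\quad \vnu\in\R^N,\quad
a(\nu_j-\nu_k)\notin\Z\ \text{ for } j\ne k.
\label{eq:hyp}
\end{equation}
The last condition holds whenever the $\nu_j$ are distinct and
$|\nu_j|<1/(2a)$. Put $g(z)=e^{tz^2/2-hz}$, and orient vertical lines
upwards. The first step is a determinant of single integrals.

\begin{prop}
\label{prop:det}
Assume (\ref{eq:hyp}) and let $b>\max_j\nu_j$. Then
\begin{equation}
\E^{a\nu,a}\big[\Theta^a(X^a_1(t)-h)\big]=\det_{1\le j,k\le N}[A_{jk}],
\qquad
A_{jk}=\int_{b+i\R}\frac{dz}{2\pi i}\,
\frac{\Phi_j(z)}{z-\nu_k}\,\frac{g(z)}{g(\nu_k)}.
\label{eq:det}
\end{equation}
\end{prop}

The CBMs enter through the following observation. For real $r$ and
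$z=h/t+iy$ we have
$g(z)/g(r)=e^{-ty^2/2-t(r-h/t)^2/2}=e^{-t|z-r|^2/2}$. Thus on the line
$\Re z=h/t$ the holomorphic factor in (\ref{eq:det}) is proportional to
the density at time $1/t$ of a CBM started at $r$. The two glue to a
continuous function
\begin{equation}
w_r(z)=
\begin{cases}
e^{-t|z-r|^2/2}, & \Re z\le h/t,\\
g(z)/g(r), & \Re z\ge h/t.
\end{cases}
\label{eq:w}
\end{equation}
Green's formula then turns $A_{jk}$ into a Gaussian integral over
$\{\Re z<h/t\}$ plus residues.

To state the outcome, write $(u)_n=u(u+1)\cdots(u+n-1)$ and define the
constants
\begin{equation}
R_{jk}=\sum_{n=1}^\infty
c_{j,n}\,\frac{w_{\nu_k}(\nu_j-n/a)}{n+a(\nu_k-\nu_j)},
\qquad
c_{j,n}=\frac{(-1)^n}{(n-1)!\,\prod_{\ell\ne j}(a(\nu_\ell-\nu_j))_n}.
\label{eq:R}
\end{equation}
For $s>0$ define also the entire functions
\begin{equation}
\Phi_{j,s}(z)=s^{a(z-\nu_j)}
\prod_{\ell\ne j}\frac{\Gamma(a(\nu_\ell-\nu_j))}{\Gamma(a(\nu_\ell-z))}.
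\label{eq:Phis}
\end{equation}
By Euler's integral, $\Phi_j(z)=\int_0^\infty e^{-s}\Phi_{j,s}(z)\,ds$
for $\Re z>\nu_j-1/a$.

\begin{thm}
\label{thm:main}
Assume (\ref{eq:hyp}). Then
\begin{align}
&\E^{a\nu,a}\big[\Theta^a(X^a_1(t)-h)\big]\notag\\
&\quad=\bE^{\nu}\Big[\det_{1\le j,k\le N}\big[\delta_{jk}+R_{jk}
-\Phi_j(Z_k(1/t))\,\one_{(V_k(1/t)<h/t)}\big]\Big]
\label{eq:main1}\\
&\quad=\int_{(0,\infty)^N}d\bs\,e^{-\Sigma\bs}\,
\bE^{\nu}\Big[\det_{1\le j,k\le N}\big[\delta_{jk}
-\Phi_{j,s_j}(Z_k(1/t))\,\one_{(V_k(1/t)<h/t)}\big]\Big].
\label{eq:main2}
\end{align}
The series (\ref{eq:R}), the expectations and the outer integral in
(\ref{eq:main2}) each converge absolutely.
\end{thm}

Formula (\ref{eq:main1}) is Katori's representation with the residues
restored. Formula (\ref{eq:main2}) says that his representation, with
threshold $h/t$, becomes exact when the Euler integrals in the weights
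are performed after the expectation.

Proposition \ref{prop:det} and its ingredients are essentially known.
For small drifts, and up to a change of variable and a conjugation, its
matrix occurs in the middle of the proof in \cite[Section 3]{BCR13}.
The $N$-fold integral from which we derive it is O'Connell's
\cite{OCo12}. Related determinants of size $N$ are treated in
\cite{IS16,CC24,Kim26}. We give full proofs of all of this, including
the Bump--Stade identity, so that only classical facts about the Gamma
function and determinants are quoted. What is new, to our knowledge, is
the passage from (\ref{eq:det}) to the CBMs by means of (\ref{eq:w}),
together with the corrections that it reveals. This step takes the place
of all the Fredholm determinant manipulations in
\cite[Section 3]{BCR13} and \cite[Sections 3 and 4]{Kat12}.

Section \ref{sec:prelim} contains the preliminaries. Proposition
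\ref{prop:det} is proved in Section \ref{sec:prop} and Theorem
\ref{thm:main} in Section \ref{sec:thm}. Appendix \ref{sec:fail}, which
the proofs do not use, disproves the uncorrected formula.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gamma Functions and Whittaker Functions}
\label{sec:prelim}
\subsection{Scaling and Growth of the Weights}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By (\ref{eq:law}), the law of $X_1^a(t)/a$ for the drift $\vnu$ is that
of $X_1^1(t/a^2)$ for the drift $a\vnu$. Moreover $aZ_k(1/t)$ is
distributed as a CBM started at $a\nu_k$ and observed at time $a^2/t$.
Hence Proposition \ref{prop:det} and Theorem \ref{thm:main} are
invariant under
$(a,t,h,\vnu,z)\mapsto(1,t/a^2,h/a,a\vnu,az)$.
From now on $a=1$, and we write $\Theta=\Theta^1$.

Put $\sigma(z)=\pi^{-1}\sin\pi z$. We use the reflection formula in the
forms
\begin{equation}
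\frac1{\Gamma(u)}=\sigma(u)\Gamma(1-u),\qquad
\Gamma(1+u)\Gamma(1-u)=\frac{u}{\sigma(u)},\qquad
\frac1{\Gamma(u)\Gamma(-u)}=-u\,\sigma(u).
\label{eq:refl}
\end{equation}
By the first of them, $\sigma(z-\nu_j)\Phi_j(z)$ is a constant multiple
of $\prod_{\ell=1}^N1/\Gamma(\nu_\ell-z)$. Since $1/\Gamma$ and $\sigma$
are entire of order one, both $F=\Phi_j$ and $F=\Phi_{j,s}$ satisfy
\begin{equation}
|F(z)|\le\frac{C\,e^{|z|^{3/2}}}{|\sin\pi(z-r_0)|},\qquad z\in\C,
\label{eq:growth}
\end{equation}
with $r_0=\nu_j$ and a constant $C$ depending on $F$. Directly from the
definitions, and from the residue $(-1)^{n-1}/(n-1)!$ of $\Gamma$ at
$1-n$,
\begin{equation}
\Phi_j(\nu_k)=\Phi_{j,s}(\nu_k)=\delta_{jk},\qquad
\Res_{z=\nu_j-n}\Phi_j(z)=-c_{j,n}\quad(n\ge1),
\label{eq:values}
\end{equation}
and $\Phi_j$ has no other poles.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The Bump--Stade Identity}
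%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The next identity is a form of one conjectured by Bump and proved by
Stade \cite{Sta02}; other proofs are in \cite{GLO08,OSZ14}. The kernel
$B_\alpha$ below, the relations (\ref{eq:exch}) and (\ref{eq:eigen}),
and the substitution that proves them are due to Gerasimov, Lebedev and
Oblezin \cite[Section 2.2]{GLO08}.

\begin{lem}
\label{lem:stade}
Let $n\ge1$ and $\vla,\vmu\in\C^n$ with $\Re(\lambda_j+\mu_k)<0$ for all
$j,k$. Then, with absolute convergence,
\begin{equation}
S_n(\vla,\vmu):=\int_{\R^n}\Theta(x_1-h)\,\psi_{\vla}(\x)\psi_{\vmu}(\x)\,d\x
=e^{h(\Sigma\vla+\Sigma\vmu)}\prod_{j,k=1}^n\Gamma(-\lambda_j-\mu_k).
\label{eq:stade}
\end{equation}
\end{lem}

\begin{proof}
For $\x,\bv\in\R^n$ put
\[
B_\alpha(\x,\bv)=\exp\Big\{\alpha(\Sigma\x-\Sigma\bv)
-\sum_{k=1}^n e^{v_k-x_k}-\sum_{k=1}^{n-1}e^{x_k-v_{k+1}}\Big\},
\]
which is $1$ if $n=0$. For real parameters all integrands below are
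positive. As $|Q_\alpha|=Q_{\Re\alpha}$ and $|B_\alpha|=B_{\Re\alpha}$,
the real case justifies every interchange of integrals in the complex
case.

Let $\bv\in\R^n$, $\y\in\R^{n-1}$, and $\theta=-\alpha-\beta$ with
$\Re\theta>0$. We claim that
\begin{equation}
\int_{\R^n}B_\alpha(\x,\bv)Q_\beta(\x,\y)\,d\x
=\Gamma(\theta)\int_{\R^{n-1}}Q_\beta(\bv,\x)B_\alpha(\y,\x)\,d\x.
\label{eq:exch}
\end{equation}
Put $q_1=e^{v_1}$, $p_n=0$, and $p_k=e^{-v_{k+1}}+e^{-y_k}$,
$q_{k+1}=e^{v_{k+1}}+e^{y_k}$ for $1\le k<n$. With
$J_k(\theta)=\int_\R\exp(-\theta x-p_ke^x-q_ke^{-x})\,dx$, the two
integrals in (\ref{eq:exch}) are
\[
e^{-\alpha\Sigma\bv-\beta\Sigma\y}\prod_{k=1}^nJ_k(\theta)
\qquad\text{and}\qquad
e^{\beta\Sigma\bv+\alpha\Sigma\y}\prod_{k=1}^{n-1}J_k(-\theta).
\]
Now $J_n(\theta)=\Gamma(\theta)q_n^{-\theta}$, while for $k<n$ the
substitution $x\mapsto\log(q_k/p_k)-x$ gives
$J_k(\theta)=(p_k/q_k)^\theta J_k(-\theta)$. Since
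$p_k/q_{k+1}=e^{-v_{k+1}-y_k}$, these powers multiply to
$e^{-\theta(\Sigma\bv+\Sigma\y)}$, which proves (\ref{eq:exch}).
Take $\beta=\lambda_n$ and integrate (\ref{eq:exch}) against
$\psi_{\vla'}(\y)\,d\y$. By (\ref{eq:Giv}) and induction on $n$, if
$\Re(\alpha+\lambda_j)<0$ for all $j$, then
\begin{equation}
\int_{\R^n}B_\alpha(\x,\bv)\psi_{\vla}(\x)\,d\x
=\psi_{\vla}(\bv)\prod_{j=1}^n\Gamma(-\alpha-\lambda_j).
\label{eq:eigen}
\end{equation}

Adjoining $h$ as a first coordinate turns each kernel into the other:
\[
\Theta(x_1-h)Q_\alpha(\x,\y)=e^{\alpha h}B_\alpha(\x,(h,\y)),\qquad
Q_\alpha((h,\y),\bv)=e^{\alpha h}\Theta(v_1-h)B_\alpha(\y,\bv),
\]
where now $\x\in\R^n$, $\y,\bv\in\R^{n-1}$, and $n\ge2$ in the second
relation. Expand $\psi_{\vmu}$ in $S_n$ by (\ref{eq:Giv}), and apply the
first relation and (\ref{eq:eigen}). This gives
\[
S_n(\vla,\vmu)=e^{\mu_nh}\prod_{j=1}^n\Gamma(-\lambda_j-\mu_n)
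\int_{\R^{n-1}}\psi_{\vla}((h,\y))\,\psi_{\vmu'}(\y)\,d\y,
\]
which is (\ref{eq:stade}) if $n=1$. If $n\ge2$, expand $\psi_{\vla}$ and
apply the second relation and (\ref{eq:eigen}). The last integral
becomes
$e^{\lambda_nh}S_{n-1}(\vla',\vmu')\prod_{k<n}\Gamma(-\lambda_n-\mu_k)$,
and (\ref{eq:stade}) follows by induction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:det}}
\label{sec:prop}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Put $\z=i\bk$ in (\ref{eq:law}). The integrand is entire in $\z$. For
bounded $\Re\z$ it has Gaussian decay, because
$|\psi_{-\z}(\x)|\le\psi_{-\Re\z}(\x)$ and, by (\ref{eq:refl}),
\begin{equation}
\prod_{j\ne k}\frac1{\Gamma(z_j-z_k)}
=\prod_{j<k}(z_j-z_k)\,\sigma(z_k-z_j)
\label{eq:skl}
\end{equation}
grows at most exponentially. We may therefore move every $z_j$ to
$b+i\R$. Then multiply by $\Theta(x_1-h)$ and integrate over $\x$ first.
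Fubini's theorem applies since $S_N((-b,\dots,-b),\vnu)<\infty$, and
Lemma \ref{lem:stade} with $(\vla,\vmu)=(-\z,\vnu)$ gives
\begin{equation}
\E^{\nu,1}\big[\Theta(X^1_1(t)-h)\big]
=\frac1{N!}\int_{(b+i\R)^N}
\frac{\prod_{j,k}\Gamma(z_k-\nu_j)}{\prod_{j\ne k}\Gamma(z_j-z_k)}
\prod_{k=1}^N\frac{g(z_k)}{g(\nu_k)}\frac{dz_k}{2\pi i}.
\label{eq:Nfold}
\end{equation}

Next we factor the ratio of Gamma functions. With
$G(z)=\prod_{\ell=1}^N\Gamma(1+z-\nu_\ell)$, the first formula in
(\ref{eq:refl}) gives
\[
\Phi_j(z)=\frac{G(z)}{G(\nu_j)}L_j(z),\qquad
L_j(z)=\prod_{\ell\ne j}\frac{\sigma(z-\nu_\ell)}{\sigma(\nu_j-\nu_\ell)}.
\]
Each $L_j$ is a linear combination of the functions
$e^{i\pi(2m-N-1)z}$, $1\le m\le N$. By Vandermonde's formula,
$\det[L_j(z_k)]$ is therefore a constant multiple of
$\prod_{j<k}\sigma(z_k-z_j)$, and it equals $1$ at $\z=\vnu$. The second
formula in (\ref{eq:refl}) gives
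$\prod_jG(\nu_j)=\prod_{j<k}(\nu_k-\nu_j)/\sigma(\nu_k-\nu_j)$. Hence
\[
\det[\Phi_j(z_k)]=\prod_{k=1}^NG(z_k)
\prod_{j<k}\frac{\sigma(z_k-z_j)}{\nu_k-\nu_j}.
\]
Multiply this by Cauchy's determinant
\[
\det\Big[\frac1{z_k-\nu_j}\Big]
=\frac{\prod_{j<k}(z_j-z_k)(\nu_k-\nu_j)}{\prod_{j,k}(z_k-\nu_j)}
\]
and use (\ref{eq:skl}) to obtain
\begin{equation}
\det[\Phi_j(z_k)]\,\det\Big[\frac1{z_k-\nu_j}\Big]
=\frac{\prod_{j,k}\Gamma(z_k-\nu_j)}{\prod_{j\ne k}\Gamma(z_j-z_k)}.
\label{eq:twodet}
\end{equation}
Insert (\ref{eq:twodet}) in (\ref{eq:Nfold}) and apply Andr\'eief's
identity
\[
\frac1{N!}\int\det[f_j(z_k)]\det[\tilde f_j(z_k)]\prod_km(dz_k)
=\det\Big[\int f_j\tilde f_k\,dm\Big]
\]
with $f_j=\Phi_j$, $\tilde f_k(z)=1/\{(z-\nu_k)g(\nu_k)\}$ and
$m(dz)=g(z)\,dz/(2\pi i)$ on $b+i\R$. The products $f_j\tilde f_k$ are
continuous on this line, and integrable by (\ref{eq:growth}). The result
is (\ref{eq:det}). \qed

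%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}
\label{sec:thm}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

What remains concerns a single CBM. It is an instance of the
Cauchy--Pompeiu formula.

\begin{lem}
\label{lem:green}
Let $Z=V+iW$ be a CBM started at $r\in\R$, and let $b>\max\{r,h/t\}$.
Let $F$ be meromorphic on $\C$, regular at $r$ and on $\{\Re z\ge b\}$,
and suppose that (\ref{eq:growth}) holds for some $r_0\in\R$. Then
$F(Z(1/t))$ is integrable, and
\begin{equation}
\begin{split}
\int_{b+i\R}\frac{dz}{2\pi i}\,\frac{F(z)}{z-r}\,\frac{g(z)}{g(r)}
=F(r)&+\sum_{\zeta}\frac{w_r(\zeta)}{\zeta-r}\Res_{z=\zeta}F(z)\\
&-\bE\big[F(Z(1/t))\,\one_{(V(1/t)<h/t)}\big],
\end{split}
\label{eq:green}
\end{equation}
where the sum runs over the poles of $F$ and converges absolutely.
\end{lem}

\begin{proof}
The density of $Z(1/t)$ is $\rho(z)=(t/2\pi)e^{-t|z-r|^2/2}$. The
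function $1/|\sin\pi z|$ is periodic, locally integrable in the plane,
and bounded for $|\Im z|\ge1$. So $F\rho$ is integrable by
(\ref{eq:growth}). The same bound shows that the poles of $F$ are
simple, lie in $r_0+\Z$, and have residues $O(e^{|\zeta|^{3/2}})$. Since
$w_r(z)=O(e^{-t|z|^2/4})$ on $\{\Re z\le b\}$, the sum converges
absolutely.

Let $u(z)=F(z)w_r(z)/(z-r)$. Differentiating $e^{-t|z-r|^2/2}$ in
$\bar z$ produces the factor $-t(z-r)/2$, and $g$ is holomorphic. Hence,
away from $r$, the poles of $F$ and the line $\Re z=h/t$,
\[
\frac1\pi\frac{\partial u}{\partial\bar z}
=-F(z)\rho(z)\,\one_{(\Re z<h/t)}.
\]
For a large integer $M$, let $D$ be the rectangle
$r_0-M-\frac12\le\Re z\le b$, $|\Im z|\le M$, with small discs around
$r$ and the poles of $F$ removed. Green's formula gives
\[
\frac1{2\pi i}\oint_{\partial D}u\,dz
=\frac1\pi\iint_D\frac{\partial u}{\partial\bar z}\,dx\,dy
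=-\iint_{D\cap\{\Re z<h/t\}}F\rho\,dx\,dy.
\]
(Apply it on each side of the line $\Re z=h/t$. The integrals along that
line cancel, as $w_r$ is continuous.) When the discs shrink, their
clockwise boundaries contribute $-F(r)w_r(r)$ and
$-w_r(\zeta)\Res_\zeta F/(\zeta-r)$, because the poles are simple and
$w_r$ is continuous. Both cases of (\ref{eq:w}) give $w_r(r)=1$.
Finally let $M\to\infty$. On the left, top and bottom sides
$|\sin\pi(z-r_0)|\ge1$, so $u=O(e^{|z|^{3/2}-t|z|^2/4})$ and these sides
contribute nothing in the limit. On the right side $w_r=g/g(r)$, and
(\ref{eq:green}) follows.
\end{proof}

Choose $b>\max\{\nu_1,\dots,\nu_N,h/t\}$ in Proposition \ref{prop:det}.
Lemma \ref{lem:green} with $F=\Phi_j$ and $r=\nu_k$, together with
(\ref{eq:values}), says that
\[
A_{jk}=\bE^\nu\big[\delta_{jk}+R_{jk}
-\Phi_j(Z_k(1/t))\,\one_{(V_k(1/t)<h/t)}\big].
\]
The $k$-th column of the random matrix inside the expectation depends
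only on $Z_k$. For a matrix with independent integrable columns, the
determinant is integrable and its mean is the determinant of the means.
This proves (\ref{eq:main1}).

Let $A_{jk}(s)$ be the integral in (\ref{eq:det}) with $\Phi_{j,s}$ in
place of $\Phi_j$. On $b+i\R$ we have
$|\Phi_{j,s}|=s^{b-\nu_j}|\Phi_{j,1}|$, so Fubini's theorem gives
$A_{jk}=\int_0^\infty e^{-s}A_{jk}(s)\,ds$. By linearity in the rows,
\[
\det[A_{jk}]=\int_{(0,\infty)^N}d\bs\,e^{-\Sigma\bs}\det[A_{jk}(s_j)],
\]
with absolute convergence. Since $\Phi_{j,s}$ has no poles, Lemma
\ref{lem:green} and the independence of the columns identify
$\det[A_{jk}(s_j)]$ with the expectation in (\ref{eq:main2}). \qed

\vskip 0.3cm
\noindent{\bf Remark 1}\,
Restore the parameter $a$, and fix $t$, $h$ and distinct $\nu_j$. For
small $a$ all the poles lie to the left of $h/t$, and
$a|\nu_k-\nu_j|\le1/2$. Then
$w_{\nu_k}(\nu_j-n/a)\le e^{-tn^2/(8a^2)}$ and $c_{j,n}=O(a^{1-N})$
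uniformly in $n$, so $R_{jk}=O(a^{1-N}e^{-t/(8a^2)})$. The residue term
is thus invisible in the limit $a\to0$ studied in \cite{Kat12}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Failure of the Uncorrected Formula}
\label{sec:fail}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We assume (\ref{eq:hyp}) and argue without using Theorem
\ref{thm:main}. Let $h\to+\infty$. By dominated convergence,
$\E^{a\nu,a}[\Theta^a(X^a_1(t)-h)]$ tends to $0$, whereas
(\ref{eq:printed}), with either threshold $ht$ or $h/t$, tends to
\[
\Delta(t)=\det_{1\le j,k\le N}
\big[\delta_{jk}-\bE^\nu[\Phi_j(Z_k(1/t))]\big].
\]
We show that the zeros of $\Delta$ form a discrete subset of
$(0,\infty)$. By scaling we may take $a=1$.

The mean of $\Phi_j$ over a circle centred at $\nu_k$ and avoiding the
poles is the sum of the residues of $\Phi_j(z)/(z-\nu_k)$ inside that
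circle. The law of $Z_k(1/t)-\nu_k$ is rotation invariant, and its
modulus exceeds $d\ge0$ with probability $e^{-td^2/2}$. Hence
(\ref{eq:values}) gives
\[
\bE^\nu[\Phi_j(Z_k(1/t))]=\delta_{jk}
+\sum_{n=1}^\infty c_{j,n}\,
\frac{e^{-t(n+\nu_k-\nu_j)^2/2}}{n+\nu_k-\nu_j}.
\]
Expanding the determinant over the permutations $\tau$ of
$\{1,\dots,N\}$, we get
\[
\Delta(t)=(-1)^N\sum_{\tau}\operatorname{sgn}(\tau)
\sum_{n_1,\dots,n_N\ge1}\ \prod_{j=1}^N
\frac{c_{j,n_j}}{d_j}\,e^{-td_j^2/2},
\qquad d_j=n_j+\nu_{\tau(j)}-\nu_j.
\]
The coefficients $\prod_jc_{j,n_j}/d_j$ are absolutely summable, so
$\Delta$ is holomorphic for $\Re t>0$. Since $\sum_jd_j=\sum_jn_j$,
\[
\sum_jd_j^2=N+\sum_j(d_j-1)^2+2\sum_j(n_j-1)\ge N,
\]
with equality only if every $n_j$ is $1$ and $\tau$ is the identity.
Therefore
\[
\lim_{t\to\infty}e^{Nt/2}\Delta(t)=(-1)^N\prod_{j=1}^Nc_{j,1}
=\prod_{j\ne\ell}\frac1{\nu_\ell-\nu_j}\ne0.
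\]
So $\Delta$ is not identically zero, and its zeros in $(0,\infty)$ are
isolated. At every other $t$ the uncorrected formula fails for all large
$h$. For $N=2$ the limit above is $-(\nu_2-\nu_1)^{-2}$. In that case,
for large $t$ and then large $h$, (\ref{eq:printed}) is negative,
although the observable is positive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
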